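# Tight Exponential Lower Bounds for a Single Exact Workload in Spatial Hypercube Queueing Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for the hypercube queueing model of an $N$-unit emergency service system compute all $2^N$ state probabilities, although planners need only a few performance measures. We show that the base 2 persists for a single workload, even with identical units and at any fixed rational utilization. Fix $\delta\in(0,1)$. First, under the Strong Exponential Time Hypothesis, there is a constant $C$ such that no algorithm for general preference lists computes a workload, or the mean response time, to $CN$ binary digits in time $(2-\delta)^N$ times a polynomial. The algorithm of Hua, Luo, Swersey, and Wen reaches this accuracy with base 2. Second, with no unproved hypothesis, we construct systems with $O(N)$ demand nodes in which an exact workload has at least $(2-\delta)^N$ binary digits. Third, comparing two workloads is PSPACE-complete. The last two results hold for closest-unit dispatch on a line with boundedly many units per site, when the preference lists may break ties in distance.

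## 1. Introduction

The performance of an emergency service system depends on where its units are located and on the order in which they are dispatched. The hypercube queueing model of Larson (1974) describes this dependence by a Markov chain on the sets of busy units. It has been applied to police patrol, urban ambulance services, and highway rescue (Mendonça and Morabito 2001). Iannoni and Morabito (2023) survey these applications.

An exact solution involves $2^N$ balance equations. Larson (1974) solved them by iterating over hyperplanes. Hua et al. (2026) developed the Conditional Probability Update (CPU) algorithm, gave a geometric convergence guarantee, and solved systems of up to 30 units in parallel. They observe that the exponential cost is unavoidable because the output has $2^N$ entries. That argument does not apply to a workload or a mean response time, which is a single number. Indeed, for identical units, Erlang's formula gives the loss probability in polynomial time.

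Several methods avoid the full state space. Larson (1975), Jarvis (1985), and Budge et al. (2009) approximate the workloads by small nonlinear systems. Boyacı and Geroliminis (2015) aggregate states approximately, and Beojone et al. (2021) group similar units in an exact model. These methods raise the question of whether some smaller formulation could deliver the workloads exactly for every system.

The closest lower bounds concern other models. Louth et al. (1994) proved that blocking probabilities are #P-hard in loss networks, where one call holds several links. Papadimitriou and Tsitsiklis (1999) proved that optimal control of queueing networks is EXP-complete. Bhatnagar et al. (2010) proved that testing convergence is PSPACE-complete for Markov chains given by arbitrary circuits. In our setting each call holds one unit, the dispatch policy is fixed, and the chain mixes rapidly. We know of no earlier lower bound for this setting.

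Our main contribution is to determine the base of the exponential. The following results hold for identical units, any fixed rational utilization, and any $\delta\in(0,1)$.

- **Time (Theorem 1).** Under the Strong Exponential Time Hypothesis (SETH), a workload in a system with general preference lists cannot be computed to $CN$ binary digits in time $(2-\delta)^N$ times a polynomial, for a suitable constant $C$. The CPU algorithm attains base 2, which is therefore optimal.
- **Size (Theorem 2).** Unconditionally, an exact workload can have $(2-\delta)^N$ binary digits. This rules out a general exact aggregation to a linear system with a smaller base and coefficients of polynomial length.
- **Comparison (Theorem 3).** Deciding whether one unit is busier than another is PSPACE-complete.

Theorems 2 and 3 hold for closest-unit dispatch on a line with boundedly many units per site, with ties broken by the preference lists. Theorem 1 also holds on such a line, with $O(\log N)$ units per site and $O(N^3)$ digits.

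All three results come from one construction, in which the difference of two workloads reports the outcome of a computation. The difficulty is that random arrivals and service completions destroy stored information, while a tight bound requires almost one bit of storage per unit. We read stored symbols with signed functions whose mean becomes exactly zero after any random event at their station. Only undisturbed histories then contribute to the difference.

The construction borrows several ideas. The signed functions are the null designs of Graver and Jurkat (1973). Zanardi and Rasetti (1997) used the same space as a quantum code of rate tending to one. Marking the current instruction by a dedicated site follows Feynman (1986), and encoding blocks of variables by half-size subsets appears in Cygan et al. (2016). We expand the stationary distribution in the perturbation series of Schweitzer (1968).

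Section 2 states the model and the matching upper bound. Section 3 gives the construction, Section 4 derives the lower bounds, and Section 5 concludes. The longer proofs are in the E-Companion.

## 2. The Spatial Hypercube Queueing Model

### 2.1. Model

A *system* has $N$ units and $J$ demand nodes. Node $j$ generates Poisson calls at rate $\lambda_j$ and has a preference list $\zeta_j$, which is a permutation of the units. A call takes the first free unit on its list and is lost if there is none. Service times are exponential with mean 1. The total arrival rate is $\lambda=\sum_j\lambda_j$, and the *utilization* is $\rho=\lambda/N$.

The state is the set $B$ of busy units. We write $Q$ for the generator and $\pi$ for its unique stationary distribution. The *workload* of unit $i$ is $\rho_i=\pi\{B:i\in B\}$. Rates are given as integers over a common denominator, and $L$ is the length of the input. We abbreviate $B\cup\{i\}$ and $B\setminus\{i\}$ to $B+i$ and $B-i$. Logarithms are to base 2.

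In a *highway system*, the units stand at integer points of a line, called sites. The demand nodes lie on the same line, and every list is sorted by distance. Several nodes may share a location, and each node may break ties in its own way. Co-located units and dispatch ties were studied by Burwell et al. (1993).

**Table 1.** Main notation.

| Symbol | Meaning |
|---|---|
| $N,\ J,\ L$ | Numbers of units and demand nodes; input length |
| $\rho,\ \rho_i$ | Utilization; workload of unit $i$ |
| $2d,\ M$ | Units per register; number of symbols |
| $w,\ T,\ E$ | Numbers of registers, non-source vertices, and instructions |
| $R_e,\ W_e,\ F_e$ | Registers read, written, and cleared by instruction $e$ |
| $q$ | Bound on the number of registers that an instruction reads or writes |

### 2.2. The CPU Algorithm

For identical units, the number of busy units has the Erlang loss distribution. It remains to find the conditional distribution $p_n$ of the state given $n$ busy units. Let $\mathsf U$ be the kernel that serves one random call, and let $\mathsf D$ be the kernel that frees a uniformly chosen busy unit. Sweep $k$ of the CPU algorithm reduces to
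$$
p_n^k=\frac{n}{\lambda+n}\,p_{n-1}^k\mathsf U+\frac{\lambda}{\lambda+n}\,p_{n+1}^{k-1}\mathsf D,\qquad n=1,\dots,N-1, \tag{1}
$$
where $p_0$ and $p_N$ are point masses. The true distributions are a fixed point of (1).

The contraction factor given by Hua et al. (2026) for this case is $1-\prod_{n=1}^N n/(\lambda+n)$, which is exponentially close to one at fixed utilization. A routine coupling, in the style of Bubley and Dyer (1997), gives the upper bound that we need.

**Proposition 1 (Upper Bound).** *For identical units, $\lceil N\ln(N/\epsilon)\rceil$ sweeps of (1) give $\pi$ to within $\epsilon$ in total variation. The running time is $2^N$ times a polynomial in $L$ and $\log(1/\epsilon)$.*

The proof is in §EC.1.

## 3. Construction and Steady-State Analysis

We define a class of programs in Section 3.1 and turn each program into a system in Section 3.2. Section 3.3 analyzes its workloads, and Section 3.4 places it on a line. Throughout this section, we fix a rational $\rho>0$ and an integer $d\ge2$, on which implied constants may depend. Put
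$$
M=\frac1{d+1}\binom{2d}{d},\qquad \Sigma=\{0,\dots,M-1\},\qquad \kappa=\min(1,\rho).
$$
Note that $(\log M)/(2d)\to1$ as $d\to\infty$.

### 3.1. Programs

A *program* has $w$ registers and a directed multigraph without loops. The graph has a source vertex $0$, which no edge enters, and $T$ other vertices, including an accepting vertex $z$. Its $E$ edges are called *instructions*.

An instruction $e$ has three disjoint sets of registers. It *reads* $R_e$, *writes* $W_e$, and *clears* $F_e$. It also has a set $\Gamma_e\subseteq\Sigma^{R_e\cup W_e}$ of permitted tuples. The *arity* $q$ is an upper bound on $|R_e\cup W_e|$. An instruction that only clears permits the empty tuple. Along every walk from the source, the operations on each register must occur in the order
$$
\text{write, read, clear, write, read, clear},\ \dots \tag{2}
$$

A *run* along a walk $e_1,\dots,e_\ell$ from the source chooses one tuple from each $\Gamma_{e_i}$, so that every symbol read equals the symbol last written to that register. The run has length $\ell$, and it is *accepting* if the walk ends at $z$.

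A *phase* is a consecutive part of a walk that visits no vertex twice, and in which no cleared register is also read or written. A single instruction is always a phase.

### 3.2. Stations and Demand Nodes

Symbols are written and read with the following sets and functions.

**Lemma 1 (Encoding).** *There are an integer $\beta\ge1$ and, for each $v\in\Sigma$, a $d$-subset $Y_v$ of $\{1,\dots,2d\}$ and an integer-valued function $\psi_v$ on the subsets of $\{1,\dots,2d\}$, with the following properties. Each $\psi_v$ vanishes on sets whose size is not $d$, we have $\psi_v(Y_{v'})=\beta\mathbb 1\{v=v'\}$, and*
$$
\sum_{i\notin Y}\psi_v(Y+i)=\sum_{i\in Y}\psi_v(Y-i)=0\qquad\text{for every }Y. \tag{3}
$$

**Proof.** Let $\psi$ be supported on the $d$-subsets. Expanding the squares gives
$$
\sum_{|Y|=d-1}\Big(\sum_{i\notin Y}\psi(Y+i)\Big)^2
=d\sum_X\psi(X)^2+\sum_{|X\triangle X'|=2}\psi(X)\psi(X')
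=\sum_{|Y|=d+1}\Big(\sum_{i\in Y}\psi(Y-i)\Big)^2,
$$
where the pairs $(X,X')$ are ordered. Hence (3) amounts to $\binom{2d}{d-1}$ linear equations. Their rational solution space has dimension at least $\binom{2d}{d}-\binom{2d}{d-1}=M$. Put $M$ independent solutions in reduced row echelon form, take the pivot columns as the sets $Y_v$, and multiply by a common denominator $\beta$. ∎

For example, let $d=2$ and let $x_i$ indicate that unit $i$ is busy. We can take $\psi_0=(x_1-x_2)(x_3-x_4)$ and $\psi_1=(x_1-x_3)(x_2-x_4)$, with $Y_0=\{1,3\}$ and $Y_1=\{1,2\}$.

**Stations.** Each register $r$ receives a *station* of $2d$ units. We write $B_r\subseteq\{1,\dots,2d\}$ for its busy set. Each vertex $c\ne0$ receives a station $\{u_c,u_c'\}$, called *pair $c$*. Thus $N=2dw+2T$, and we set $\lambda=\rho N$. Number the units so that $u_z=1$ and $u_z'=2$. Define
$$
s_c(B)=\mathbb 1\{u_c\in B\}-\mathbb 1\{u_c'\in B\},\qquad s_0(B)=1.
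$$
Then $\rho_1-\rho_2=\pi s_z$.

**Coefficients.** For an instruction $e$ from $c$ to $c'$, let
$$
g_e(B)=s_c(B)\sum_{v\in\Gamma_e}\ \prod_{r\in R_e}\psi_{v_r}(B_r)\prod_{r\in W_e}\mathbb 1\{Y_{v_r}\subseteq B_r\}. \tag{4}
$$
Let $U_e$ be the set of units of $R_e$, $W_e$, and pair $c$ (if $c\neq0$), so that $|U_e|\le2dq+2$. Let $\bar F_e$ be the set of units of $F_e$. The function $g_e$ depends only on $B\cap U_e$, and $|g_e|\le H:=(M\max_v\|\psi_v\|_\infty)^q$. By Möbius inversion there are integers $a_e(A)$ such that
$$
g_e(B)=\sum_{A\subseteq U_e}a_e(A)\mathbb 1\{A\subseteq B\},\qquad |a_e(A)|\le2^{2dq+2}H. \tag{5}
$$
Put $\theta=\kappa/(8EH\,4^{2dq+2})$.

**Demand nodes.** For each station $S$, fix an order of the stations that starts with $S$. For each instruction $e$, fix any order of the stations. An ordering $\sigma$ of $\{1,\dots,2d\}$ refines each of these to an order of all units: registers are ordered internally by $\sigma$, and pairs by the order that $\sigma$ induces on $\{1,2\}$. There are two kinds of demand nodes.

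1. For each $S$ and $\sigma$, a *background node* uses the order for $S$ refined by $\sigma$. Its rate is $\lambda/(2(w+T)(2d)!)$.
2. For each instruction $e$ from $c$ to $c'$, each $A\subseteq U_e$, and each $\sigma$, there are two *instruction nodes* $(e,A,\sigma,\pm)$. Their lists start with the units of $\bar F_e\cup A$. Next come $u_{c'},u_{c'}'$ for the sign $+$, or $u_{c'}',u_{c'}$ for the sign $-$. All remaining units follow. The first and last parts are sorted by the order for $e$ refined by $\sigma$. The rates are
$$
\frac1{(2d)!}\Big(\frac{\lambda}{2^{|U_e|+2}E}\pm\theta\,a_e(A)\Big). \tag{6}
$$

The rates are positive by (5), and each kind of node has total rate $\lambda/2$. The system therefore has utilization $\rho$ and
$$
J\le(2d)!\,\big(N+2^{2dq+3}E\big). \tag{7}
$$
Its rates have $O(q+\log(NE))$ bits, and it can be written down in time polynomial in $N$, $E$, and $2^q$.

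### 3.3. Workload Analysis

Let $Q_0$ be the generator obtained by replacing $\theta$ with $0$ in (6), and let $\pi_0$ be its stationary distribution. The *count* of a station is its number of busy units.

**Lemma 2 (Decomposition and Symmetry).**

1) *We have $Q=Q_0+\theta\sum_eK_e$, where, for $e$ from $c$ to $c'$,*
$$
K_ef(B)=g_e(B)\,\mathbb 1\{\bar F_e\subseteq B\}\,\mathbb 1\{u_{c'},u'_{c'}\notin B\}\,\big[f(B+u_{c'})-f(B+u'_{c'})\big].
$$

2) *$Q_0$ and $\pi_0$ are invariant under permutations of units within stations. Under $Q_0$, the vector of counts is a Markov chain. Given its trajectory, the stations evolve independently: an arrival takes a uniformly chosen free unit of its station, and a completion frees a uniformly chosen busy unit.*

3) *Under $Q_0$, every feasible change of one count by $\pm1$ has rate at least $\kappa$. The total transition rate is at most $(1+\rho)N$.*

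The proof is in §EC.2. The next proposition is the core of the paper.

**Proposition 2 (Embedding).** *There is a constant $C_0=C_0(d,\rho)$ such that the system built from any program has the following properties.*

1) *If there is no accepting run, then $\rho_1=\rho_2$.*

2) *If the shortest accepting run has length $\ell$, then $\rho_1-\rho_2\le2^{-\ell}$.*

3) *If an accepting run has length $\ell$ and its walk splits into $P$ phases, then*
$$
\rho_1-\rho_2\ge2^{-C_0\left(NP+\ell q+\ell\log(NE)\right)}.
$$

**Proof** (Sketch).

(i) We expand $\pi s_z$ in powers of $\theta$, with one term for each sequence of instructions.

(ii) By the symmetry of the pairs, only walks from $0$ to $z$ contribute.

(iii) By (3), a register contributes zero if it is disturbed between a write and the next read. The term of a walk is therefore its number of runs times a nonnegative weight.

(iv) We bound the weight from below by prescribing a trajectory of counts. ∎

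The detailed proof is in §EC.3.

### 3.4. Highway Systems

A *tape machine* has $b\ge2$ cells, each holding a symbol of $\Sigma$. Its head has one of $k_0$ control states and carries a *pocket* of $h\ge0$ symbols. In one step it reads and rewrites the current cell and the pocket, changes state, and moves by at most one cell. The rule is deterministic and may depend on the position. The machine halts where the rule is undefined.

The head starts at cell 1 with a given state and pocket. Each cell has a given set of allowed initial symbols. The machine *accepts* if some allowed initial tape leads to a designated position and state.

**Lemma 3 (Highway Embedding).** *Fix $k_0$. From a tape machine one can construct, in time polynomial in $b$ and $2^h$, a highway system with utilization $\rho$ and*
$$
2db\le N\le(2d+24k_0^2)\,b+2d(2h+1).
$$
*It has $O(h+1)$ units per site, at most $2^{O(h+1)}b$ demand nodes, and rates of $O(h+\log b)$ bits. If the machine does not accept, then $\rho_1=\rho_2$. If its shortest accepting computation has $t$ steps, then*
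$$
2^{-O(N(b+t))}\le\rho_1-\rho_2\le2^{-4t}.
$$

The proof, in §EC.4, replaces each step by four instructions that involve at most two adjacent sites.

## 4. Complexity Analysis

We now apply the construction to the computation time (Section 4.1), the size of an exact workload (Section 4.2), and the comparison of workloads (Section 4.3).

### 4.1. Computation Time

Only this subsection uses the following standard hypothesis, which originates with Impagliazzo and Paturi (2001).

**Assumption 1 (SETH).** *For every $\gamma>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $n$ variables cannot be decided in time $O(2^{(1-\gamma)n})$.*

**Theorem 1 (Optimality of the Base).** *Under Assumption 1, for every rational $\rho>0$ and every $\delta\in(0,1)$, there is a constant $C$ such that no algorithm with running time $(2-\delta)^NL^{O(1)}$ solves either of the following problems for systems with utilization $\rho$.*

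1) *Compute $\rho_1$ to within $2^{-CN}$, when $J\le N^2$ and the rates have at most $C\log N$ bits.*

2) *Compute $\rho_1$ to within $2^{-CN^3}$, for highway systems with at most $C\log N$ units per site.*

**Proof** (Sketch). We sparsify the formula and store $\lfloor\log M\rfloor$ variables in each register. A program guesses an assignment and checks the clauses. For large $d$, the ratio of units to variables is close to one. In part 1, the program has $O(1)$ phases and length $O(N/\log N)$, so a satisfying assignment produces a workload difference of at least $2^{-O(N)}$. In part 2, a tape machine checks one clause per pass. ∎

The detailed proof is in §EC.5. The result extends to the mean response time, by which we mean the average travel time of the calls that are served.

**Corollary 1 (Mean Response Time).** *Part 1 of Theorem 1 also holds for the mean response time, under closest-unit dispatch without ties on a general road network.*

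**Proof.** Take a system constructed in §EC.5 for part 1, and join each unit $i$ to each node $j$ by a road. Let $\operatorname{rank}_j(i)$ be the position of $i$ in $\zeta_j$. Consider two choices of travel times,
$$
t_{ij}=1+\frac{\operatorname{rank}_j(i)}{2N},\qquad t'_{ij}=t_{ij}+\frac{\mathbb 1\{i=1\}-\mathbb 1\{i=2\}}{8N}.
$$
All of these lie in $(1,2)$, so the direct roads are shortest paths. Both choices increase strictly along every list.

Unit $i$ is dispatched at rate $\rho_i$, so the two mean response times differ by $(\rho_1-\rho_2)/(8N\sum_i\rho_i)$. Since $\sum_i\rho_i\le N$, the gap used in §EC.5 shrinks by a factor of at most $8N^2$. Increasing $C$ absorbs this factor. ∎

**Remark 1.** If Assumption 1 is made for randomized algorithms, then Theorem 1 covers them too. In that form, the order $N$ of the number of digits in part 1 cannot be reduced. At fixed utilization, simulation reaches accuracy $\epsilon$ in time $\epsilon^{-2}$ times a polynomial in $L$ and $\log(1/\epsilon)$ (see §EC.1). It therefore gives $o(N)$ digits in time $2^{o(N)}L^{O(1)}$.

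### 4.2. Size of an Exact Workload

Cramer's rule shows that every workload is a fraction with at most $2^NL^{O(1)}$ binary digits. The base in this bound is also optimal.

**Theorem 2 (Exact Size).** *For every rational $\rho>0$ and every $\delta\in(0,1)$, there are highway systems with utilization $\rho$ and arbitrarily large $N$ in which*
$$
0<\rho_1-\rho_2\le4^{-(2-\delta)^N}.
$$
*They have $O(1)$ units per site, $O(N)$ demand nodes, and rates of $O(\log N)$ bits. In each of them, $\rho_1$ or $\rho_2$ has denominator at least $2^{(2-\delta)^N}$ in lowest terms.*

**Proof.** We apply Lemma 3 to a base-$M$ counter with $h=0$ and three states: *add*, *return*, and *accept*. It starts in state *add* with all cells zero.

In state *add*, a symbol below $M-1$ is increased by one and the state becomes *return*. The symbol $M-1$ is replaced by $0$ and the head moves right, except at cell $b$, where the machine accepts. In state *return*, the head moves left to cell 1 and then resumes state *add*.

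The machine accepts after at least $M^b$ steps, so $0<\rho_1-\rho_2\le2^{-4M^b}$. Also $N\le(2d+216)b+2d$. Choose $d$ so that $M>(2-\delta)^{2d+216}$. Then $M^b\ge(2-\delta)^N$ for all large $b$. Finally, two distinct fractions differ by at least the reciprocal of the product of their denominators. ∎

**Corollary 2 (Limit on Exact Aggregation).** *Take a system from Theorem 2. Suppose that $\rho_1$ and $\rho_2$ are integer combinations of the coordinates of the solution of a nonsingular $m\times m$ linear system. If that linear system has integer data of absolute value at most $2^x$, then $m(x+\log m)\ge(2-\delta)^N$.*

**Proof.** Both denominators divide the determinant, whose absolute value is at most $m^m2^{mx}$. ∎

### 4.3. Comparison of Workloads

**Theorem 3 (PSPACE-Completeness).** *Deciding whether $\rho_1>\rho_2$ and deciding whether $\rho_1=\rho_2$ are PSPACE-complete. For every rational $\rho>0$, they remain so for highway systems with utilization $\rho$ and a fixed bound on the number of units per site.*

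**Proof.** There is a fixed deterministic linear bounded automaton whose language is PSPACE-complete (Garey and Johnson 1979, Problem AL3). We may assume that it accepts at its first cell, in a single state. Choose $d$ so that its alphabet fits in $\Sigma$, and apply Lemma 3 with $h=0$. We obtain $\rho_1>\rho_2$ if the input is accepted and $\rho_1=\rho_2$ otherwise. Since PSPACE is closed under complement, both problems are hard.

For membership, scale $Q$ to an integer matrix. Let $Q^f$ be this matrix with one fixed column replaced by the vector $f$. The columns of $Q$ sum to zero and span a space of dimension $2^N-1$. Hence $f\mapsto\det Q^f$ is a nonzero linear functional that vanishes on every column of $Q$. It is therefore a multiple of $\pi$, and $\pi f=\det Q^f/\det Q^{\mathbf 1}$.

Take $f(B)=\mathbb 1\{1\in B\}-\mathbb 1\{2\in B\}$. Each matrix entry is computable in time polynomial in $L$. The determinant of an integer matrix is computable in space polylogarithmic in the length of the matrix (Borodin 1977, Cook 1985). The two signs can thus be found in space polynomial in $L$. ∎

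**Remark 2.** The lower bounds for workloads also hold with a fixed finite buffer, or with an infinite buffer when $\rho<1$. Given that no call is waiting, the state has distribution $\pi$. This event has probability bounded below independently of $N$. Both units are busy whenever a call waits, so the buffer only multiplies $\rho_1-\rho_2$ by that probability.

## 5. Conclusion

The exponential cost of the hypercube model remains when only one number is requested. With identical units and any fixed rational utilization, an exact workload can have $(2-\delta)^N$ binary digits, and comparing two workloads is PSPACE-complete. Under SETH, the base 2 of the CPU algorithm is optimal for general preference lists even when only $O(N)$ digits are required.

These are worst-case results about high accuracy, and they do not limit approximations at a fixed tolerance. Our highway systems also rely on ties in distance. Whether the same bounds hold for closest-unit dispatch without ties in the Euclidean plane remains open.

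---

# E-Companion

## EC.1. Proof of Proposition 1

Measure the distance between two states by $|B\triangle B'|$. Offering the same call to both states does not increase this distance. This is clear if the call takes the same unit in both or is lost in both. Otherwise, let $i$ be the earliest unit on the list that is free in either state, say in $B$. Then $i\in B'$. Dispatching $i$ in $B$ reduces the distance by one, and the dispatch in $B'$ increases it by at most one.

Now let $|B|=|B'|=n+1$. Choose a bijection from $B$ to $B'$ that fixes $B\cap B'$. Free a uniformly chosen unit of $B$ and its image in $B'$. This multiplies the expected distance by $1-1/(n+1)\le1-1/N$.

Let $\mathcal W_n^k$ be the least expected distance over all couplings of $p_n^k$ and $p_n$. Mixing the couplings above according to (1) gives
$$
\mathcal W_n^k\le\frac n{\lambda+n}\mathcal W_{n-1}^k+\frac\lambda{\lambda+n}\Big(1-\frac1N\Big)\mathcal W_{n+1}^{k-1},\qquad \mathcal W_0^k=\mathcal W_N^k=0.
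$$
By induction on $n$, each sweep multiplies $\max_n\mathcal W_n^k$ by at most $1-1/N$. This maximum is initially at most $N$. It bounds the total variation error, because the Erlang probabilities of the layers are exact.

A sweep takes $2^NL^{O(1)}$ arithmetic operations. Each layer update lengthens a common denominator by $O(L)$ bits, so exact arithmetic gives the stated running time. ∎

For Remark 1, run an initially empty system and a stationary system with the same calls and the same service clocks. Arrivals do not increase their distance, and each disagreement is removed at rate 1. The expected distance at time $\ln(2N/\epsilon)$ is thus at most $\epsilon/2$. Averaging $O(\epsilon^{-2})$ independent simulations of this length estimates a workload to within $\epsilon$ with probability at least $2/3$.

## EC.2. Proof of Lemma 2

1) The nodes $(e,A,\sigma,+)$ and $(e,A,\sigma,-)$ treat a call identically unless $\bar F_e\cup A\subseteq B$ and pair $c'$ is empty. In that case they dispatch $u_{c'}$ and $u'_{c'}$, respectively. Summing the terms in $\theta$ in (6) over $\sigma$ and $A$, and using (5), gives $\theta K_e$.

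2) Fix $e$ and $A$. Each list $(e,A,\sigma,\pm)$ is a concatenation of segments, obtained by intersecting its three parts with the stations. The sequence of segments, viewed as sets, does not depend on $\sigma$ or the sign. Under $Q_0$, all choices of $\sigma$ and sign have equal rates, so the order within any one segment is uniform. A call from this group of nodes therefore takes a uniformly chosen free unit in the first segment that has one.

A permutation $\varphi$ of units within stations maps the segments for $(e,A)$ onto those for $(e,\varphi A)$. These two groups of nodes have equal rates under $Q_0$. The same description applies to the background nodes, whose segments are whole stations. Service rates are identical. Hence $Q_0$ is invariant under $\varphi$, and so is its unique stationary distribution.

These permutations act transitively on the states with given counts. Those that fix a state act transitively on the free units of each station. The arrival rate to a station therefore depends only on the counts, and it is divided equally among the free units there. The same holds for completions and busy units. We can thus generate the counts first and then make independent uniform choices of units.

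3) A station that is not full receives calls from its background nodes at rate $\lambda/(2(w+T))\ge\rho$, since $w+T\le N/2$. A nonempty station has completions at rate at least 1. The total rate is at most $\lambda+N$. ∎

## EC.3. Proof of Proposition 2

**(i) The series.** Define
$$
G_ef=\int_0^\infty K_e\,e^{tQ_0}f\,dt,\qquad G=\sum_eG_e.
$$
Let $e$ end at $c'$, and let pair $c'$ be empty in $B$. Run the $Q_0$-chain from $B+u_{c'}$. By Lemma 2, swapping the two units of the pair gives a $Q_0$-chain from $B+u'_{c'}$. The two chains meet when the count of the pair first changes, and we keep them together afterward. They have not met by time $t$ with probability at most $e^{-t}$. Hence
$$
\|K_ee^{tQ_0}f\|_\infty\le2He^{-t}\|f\|_\infty,\qquad \|\theta G\|\le2\theta EH\le\tfrac14.
$$

Since $\pi Q=0$, we have
$$
\frac{d}{dt}\,\pi e^{tQ_0}f=-\theta\sum_e\pi K_ee^{tQ_0}f.
$$
Integrating over $t\ge0$ gives $\pi f=\pi_0f+\theta\pi Gf$. Iterating this identity yields
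$$
\rho_1-\rho_2=\sum_{\ell\ge0}\theta^\ell\sum_{e_1,\dots,e_\ell}\pi_0G_{e_1}\cdots G_{e_\ell}s_z. \tag{EC.1}
$$
The total contribution of length $\ell$ is at most $4^{-\ell}$ in absolute value.

**(ii) Only walks contribute.** Say that a function has *type $c\neq0$* if it changes sign when the units of pair $c$ are swapped, and is unchanged when those of any other pair are swapped. It has *type $0$* if it is unchanged by all these swaps. The function $s_z$ has type $z$. By Lemma 2, $e^{tQ_0}$ preserves types, and $\pi_0f=0$ whenever $f$ has nonzero type.

Let $e$ go from $c$ to $c'$. If $f$ has a type other than $c'$, then $K_ef=0$. If $f$ has type $c'$, then
$$
\mathbb 1\{u_{c'},u'_{c'}\notin B\}\,\big[f(B+u_{c'})-f(B+u'_{c'})\big]
$$
has type $0$. Since $g_e$ has type $c$, so does $K_ef$. Reading (EC.1) from right to left, a term vanishes unless $e_1,\dots,e_\ell$ is a walk from $0$ to $z$.

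**(iii) The term of a walk.** Fix a walk with vertices $0=c_0,c_1,\dots,c_\ell=z$. Its term is $\theta^\ell$ times the integral, over $t_1,\dots,t_\ell>0$, of
$$
I(t)=\pi_0K_{e_1}e^{t_1Q_0}\cdots K_{e_\ell}e^{t_\ell Q_0}s_z.
$$

Put $\tau_1=0$ and $\tau_{i+1}=\tau_i+t_i$. Start the $Q_0$-chain in $\pi_0$, and intervene at the times $\tau_1,\dots,\tau_\ell$. At time $\tau_i$, if pair $c_i$ is empty, make a uniformly chosen unit of that pair busy. Let $B^i$ be the state just before this intervention, and let $\xi_i$ be the value of $s_{c_i}$ just after it. Let $B^{\ell+1}$ be the state at time $\tau_{\ell+1}$.

Let $\mathcal A$ be the event that, for every $i\le\ell$, pair $c_i$ is empty in $B^i$ and $\bar F_{e_i}\subseteq B^i$. By the definition of $K_e$ and the Markov property,
$$
I(t)=2^\ell\,\mathbb E\Big[\mathbb 1_{\mathcal A}\;s_z(B^{\ell+1})\prod_{i=1}^\ell\xi_i\,g_{e_i}(B^i)\Big]. \tag{EC.2}
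$$

Expand each $g_{e_i}$ by (4), and fix one tuple from each $\Gamma_{e_i}$. Condition on the entire trajectory of counts. This trajectory determines whether $\mathcal A$ holds, and we assume that it does. By Lemma 2, the stations are now independent. At any fixed time, the busy set of a station is uniform among the sets of the prescribed size. The interventions preserve both properties, since they also choose free units uniformly.

When a station is full or empty, its busy set is determined, so its past and future are independent. Cut the history of each register at the instructions that clear it. Cut the history of each pair just before its interventions. The resulting pieces are independent. By (2), and because the graph has no loops, each piece carries either no factor or one of the following.

*A write of $v$ at $\tau_i$, followed by a read of $v'$ at $\tau_j$.* The factor is $\mathbb 1\{Y_v\subseteq B^i_r\}\,\psi_{v'}(B^j_r)$. Suppose that the count of $r$ changes between these times. Condition further on the history of the station before the last such change. That change adds or removes a uniformly chosen unit, so the mean is zero by (3). If the count is constant and differs from $d$, the factor is zero. If it is constantly $d$, the mean is $\beta\mathbb 1\{v=v'\}/\binom{2d}d$.

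*A write of $v$ at $\tau_i$ that is never read.* The mean is $\binom nd/\binom{2d}d$, where $n$ is the count at $\tau_i$. It does not depend on $v$.

*The intervention at $\tau_i$.* The factor is $\xi_i\,s_{c_i}(B^{i+1})$. It equals 1 if the count of pair $c_i$ does not change in $(\tau_i,\tau_{i+1})$. Otherwise its mean is zero. Indeed, after the last change the pair is empty, is full, or has a uniformly chosen busy unit independent of $\xi_i$.

The conditional mean therefore vanishes unless the chosen tuples form a run. For all runs it equals the same nonnegative function $\Omega$ of the count trajectory. Setting $\Omega=0$ outside $\mathcal A$, we obtain
$$
I(t)=2^\ell\,\mathbb E[\Omega]\times(\text{number of runs along the walk}). \tag{EC.3}
$$

This proves part 1 and shows that every term of (EC.1) is nonnegative. If the shortest accepting run has length $\ell$, then $\ell\geq1$ and the sum is at most $\sum_{j\ge\ell}4^{-j}\le2^{-\ell}$. This proves part 2.

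**(iv) The lower bound.** Fix a walk that carries an accepting run and splits into $P$ phases. Call a register *live* when the last operation on it was a write. Call a count trajectory *good* if it satisfies $\mathcal A$ and, for every $i$:

- the registers of $W_{e_i}$ have count $d$ at time $\tau_i$;
- neither pair $c_i$ nor any live register changes its count in $(\tau_i,\tau_{i+1})$.

By (2), a register is written at most once per phase. On a good trajectory, step (iii) therefore gives
$$
\Omega\ge\binom{2d}d^{-wP}\ge2^{-NP}.
$$

Assign to each phase a *starting vector* of counts. In this vector, the registers cleared in the phase are full, and all other registers have count $d$. The pair of the first vertex of the phase, if that vertex is not $0$, has count 1. All other pairs are empty.

Call interval $i$ *long* if $e_i$ ends a phase and $i<\ell$, and *short* otherwise. Restrict $t_i$ to $(1,2)$ for long intervals and to $(0,1/N)$ for short ones. This region has volume at least $N^{-\ell}$. Now require the following.

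- The initial counts equal the first starting vector.
- No transition occurs in a short interval.
- In a long interval, each count moves monotonically to its value in the next starting vector. In particular, a count that already has this value does not change.

Such a trajectory is good. Within a phase, this follows from the definitions of a phase and of its starting vector. In a long interval, the current pair has count 1 at both ends. A register that is live in this interval is cleared in neither adjacent phase. Otherwise the earlier phase would also contain its last write, or the later phase would also contain its next read. Its count is therefore $d$ at both ends.

A short interval meets the requirement with probability at least $e^{-(1+\rho)}$. In a long interval of length $t$, suppose that station $S$ needs $\Delta_S$ jumps. Then $\Delta_S\le2d$ and $\sum_S\Delta_S\le N$. By part 3 of Lemma 2, integrating over the jump times gives a probability of at least
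$$
e^{-(1+\rho)Nt}\prod_S\frac{(\kappa t)^{\Delta_S}}{\Delta_S!}\ge\alpha^N,\qquad \alpha:=\frac{\kappa\,e^{-2(1+\rho)}}{2d}.
$$
This bound holds from any initial counts. By stationarity, $\pi_0$ also gives the first starting vector probability at least $\alpha^N$.

Combining these bounds with (EC.1) and (EC.3) gives
$$
\rho_1-\rho_2\ge\Big(\frac{\theta\,e^{-(1+\rho)}}N\Big)^{\ell}\Big(\frac\alpha2\Big)^{NP}.
$$
Since $\log(1/\theta)=O(1+q+\log E)$, part 3 follows. ∎

## EC.4. Proof of Lemma 3

Place the cells at consecutive sites, $d(2h+1)$ to a site, with one register for each cell. Give every site $h$ pocket registers and $h+1$ scratch registers. Then $w\le b+b/d+2h+1$.

For each position $i$ and control state $y$, create a vertex $(i,y)$ whose pair stands at the site of cell $i$. The designated position and state give the vertex $z$.

An initial path of $b$ instructions writes allowed symbols to the cells $b,b-1,\dots,1$. Its last instruction also writes the initial pocket at the first site and ends at the starting vertex. The pair of the vertex reached by writing cell $i$ stands at the site of that cell.

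For all $(i,y)$ and $(i',y')$ with $|i-i'|\le1$, add a path of four instructions from $(i,y)$ to $(i',y')$. Let $x$ be the site of cell $i$. The pairs of the three internal vertices stand at $x$.

1. Read cell $i$ and the pocket at $x$, and write their new contents to the scratch registers at $x$. Permit exactly the tuples that follow the machine's rule and lead to $(i',y')$.
2. Clear cell $i$ and the pocket at $x$.
3. Read the scratch registers, and write the same symbols to cell $i$ and to the pocket at the site of cell $i'$.
4. Clear the scratch registers.

Whenever a walk reaches $(i,y)$, the last operation on every cell and on the local pocket was a write. Every other register is untouched or was last cleared. Hence (2) holds. Accepting computations of $t$ steps correspond to accepting runs of length $b+4t$.

We have $q=2h+2$, $E=O(b)$, and $T\le b+k_0b+9k_0^2b\le11k_0^2b$. The size bounds follow from $N=2dw+2T$ and Section 3.2. The claims on $\rho_1-\rho_2$ follow from Proposition 2 with $P=\ell=b+4t$, since $q+\log(NE)=O(N)$.

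It remains to place the demand nodes. Put the background nodes of each station at its site. The registers and end vertices of an instruction lie within two adjacent sites $x$ and $x+1$. Put its nodes at $x+\tfrac12$. Choose each station order in Section 3.2 to be nondecreasing in distance from the corresponding nodes. In an instruction list, the units of the first two parts are at distance $\tfrac12$, which is the least possible. Every list is therefore sorted by distance. ∎

## EC.5. Proof of Theorem 1

Choose $\eta>0$ and $\gamma>0$ such that $2^{2\eta}(2-\delta)^{1+\eta}<2^{1-\gamma}$. Let $k$ be given by Assumption 1 for this $\gamma$. Put $a=\lfloor\log M\rfloor$, and choose $d$ so large that $2d+216<(1+\eta)a$. All implied constants below depend only on $\rho$ and these choices.

**Sparse formulas.** We use the sparsification lemma of Impagliazzo, Paturi, and Zane (2001). For every $k$ and $\eta>0$ there is a constant $D'$ with the following property. Any $k$-CNF formula on $n$ variables can be rewritten, in time $2^{\eta n}n^{O(1)}$, as a disjunction of at most $2^{\eta n}$ $k$-CNF formulas on the same variables, each with at most $D'n$ clauses.

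In each of these formulas, at most $\eta n$ variables occur in more than $D=\lceil kD'/\eta\rceil$ clauses. Branch on all values of those variables, and decide directly any formula that has an empty clause or no clause. This leaves at most $2^{2\eta n}$ formulas, in which every variable occurs at most $D$ times.

Fix one such formula, with $n$ large. Store its variables in $b=\lceil n/a\rceil$ *home registers*, using $2^a$ symbols of $\Sigma$ to represent the values of $a$ variables.

**The program for part 1.** Two clauses *conflict* if they involve a common home register. Each clause conflicts with at most $kaD$ others. Greedy coloring therefore splits the clauses into $O(1)$ classes without conflicts. Split each class into as few *batches* as possible, each of at most $\lfloor b/(dk)\rfloor$ clauses. There are $O(1)$ batches, and each involves at most $b/d$ home registers.

Let $y=\lceil(\log n)/(8dk)\rceil$. Split each batch into as few *groups* as possible, each of at most $y$ clauses. There are $O(n/\log n)$ groups in all.

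Add $\lceil b/d\rceil$ scratch registers. The program is a single path from $0$ to $z$. Its first phase writes an arbitrary assignment to the home registers, $y$ registers at a time. For each batch, assign distinct scratch registers to the home registers involved, and append four phases.

1. For each group, one instruction reads its home registers and writes the same symbols to their scratch registers. It permits only the tuples that satisfy all clauses of the group.
2. One instruction clears the home registers of the batch.
3. For each group, one instruction reads its scratch registers and writes the symbols back to their home registers.
4. One instruction clears the scratch registers that were used.

The groups in a batch involve disjoint registers, so (2) holds. An accepting run exists exactly when the formula is satisfiable. We have
$$
P=O(1),\qquad \ell=T=E=O(n/\log n),\qquad q\le2ky.
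$$
Hence, for large $n$,
$$
n\le N\le(2d+2)\,n/a+o(n)\le(1+\eta)n.
$$
Moreover $2^{2dq}=O(\sqrt n)$, so (7) gives $J\le N^2$. The rates have $O(\log N)$ bits. By Proposition 2, the difference $\rho_1-\rho_2$ is zero if the formula is unsatisfiable and at least $2^{-O(N)}$ if it is satisfiable.

**The machine for part 2.** Use the $b$ home registers as cells, and allow any assignment as the initial tape. The pocket holds a clause index and one flag, so $h=O(\log n)$. Initially it holds the first index, and the flag is unset. There are three states: *right*, *left*, and *accept*.

While moving right, the head sets the flag if the current cell satisfies the current clause. After examining cell $b$, it halts if the flag is unset. Otherwise it accepts if this was the last clause. In the remaining case, it increases the index, resets the flag, returns to cell 1, and starts the next pass.

The machine accepts exactly when the formula is satisfiable, and it then takes $O(n^2)$ steps. Lemma 3 gives a highway system with $O(\log N)$ units per site and
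$$
n\le N\le(2d+216)b+O(\log n)\le(1+\eta)n.
$$
The difference $\rho_1-\rho_2$ is zero if the formula is unsatisfiable and at least $2^{-O(N^3)}$ if it is satisfiable.

**Completing the reduction.** In both parts, the system is constructed in time polynomial in $n$. Choose $C$ so that the size restrictions of the theorem hold and the stated accuracy is less than one quarter of the corresponding gap.

Suppose that an algorithm as in the theorem exists. Apply it to $\rho_1$ and, after exchanging labels, to $\rho_2$. The two estimates decide the formula. Doing this for all the sparse formulas decides the original $k$-CNF formula in time
$$
2^{2\eta n}(2-\delta)^{(1+\eta)n}n^{O(1)}=O\big(2^{(1-\gamma)n}\big),
$$
which contradicts the choice of $k$. For a randomized algorithm, taking the median of $O(n)$ repetitions of each call makes all the estimates accurate with probability at least $2/3$. ∎
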